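# A SHORT ANALYSIS OF THE DEVROYE–FAWZI DICKMAN SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the algorithm of Devroye and Fawzi returns an exact sample from the Dickman distribution after an average of $1+\int_0^1 (e^t-1)t^{-1}\,dt<2.32$ steps into the past. The law of the output comes from one step of a recursion. The running time comes from a martingale that is checked by one integration by parts.

## 1. Introduction

Let $W_1,W_2,\dots$ be independent uniform random variables on $(0,1)$. The Dickman distribution is the law of the perpetuity

$$Y=W_1+W_1W_2+W_1W_2W_3+\cdots,$$

which has mean 1. It arises in number theory (Dickman, 1930) and in the analysis of Quickselect (Hwang and Tsai, 2002). Replacing each $W_i$ by $W_i^{1/\beta}$ gives the family of Vervaat (1979).

Devroye (2001) generated these laws exactly by rejection. Kendall and Thönnes (2004) and Fill and Huber (2010) used coupling from the past (Propp and Wilson, 1996) in the dominated form due to Kendall (1998). Devroye and Fawzi (2010) used a dominating chain with a Poisson stationary law, and obtained a Dickman sampler that needs fewer than 2.32 steps on average. Later samplers, such as those of Cloud and Huber (2017) and Dassios et al. (2019), are different algorithms. We know of no other proof of the theorem of Devroye and Fawzi than their own.

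This note proves that theorem in full, from two observations. First, the output of the algorithm is one update applied to another output of the same algorithm, so it solves the fixed-point equation of $Y$. Second, a step into the past is a run of a nearest-neighbour walk, ended by its first downward move. The running time therefore counts downward moves, and an explicit martingale gives both termination and the exact mean. Beyond elementary probability, we use only the optional stopping theorem.

## 2. The procedure

**Preliminaries.** The update function, the dominating chain and the algorithm are those of Devroye and Fawzi (2010), and we verify every property of them that we need. Uniform variables take values in $(0,1)$, and *fresh* means independent of everything drawn so far.

For $x\ge0$ and $u,v\in(0,1)$, write $j=\lfloor u(x+1)\rfloor$ and set

$$f(x,u,v)=\begin{cases} j+v & \text{if } j\le\lfloor x\rfloor,\\ j+v(x-\lfloor x\rfloor) & \text{otherwise.}\end{cases}$$

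This function has two properties.

**(a)** *If $U$ and $V$ are independent uniforms, then $f(x,U,V)$ is uniform on $[0,x+1]$.* Indeed, the integers cut $[0,x+1]$ into pieces, $U$ selects a piece with probability proportional to its length, and $V$ selects a uniform point in it.

**(b)** *Suppose that $x<i+1$ and $k=\lfloor u(i+2)\rfloor$. Then $f(x,u,v)<k+1$, and $f(x,u,v)=v$ if $k=0$.* Both claims follow from $0\le j\le k$.

**Defining the dominating chain.** We need the chain only in reverse time. For integers $k,i\ge0$ with $i\ge k-1$, let

$$q(k,i)=\frac{k!}{i!\,(i+2)}=\frac{k!}{(i+1)!}-\frac{k!}{(i+2)!}.\tag{1}$$

The sum over $i$ telescopes to 1. A *backward step* from $k$ draws $i$ from $q(k,\cdot)$, draws a fresh uniform $U^*$, and returns the pair $(i,U)$, where

$$U=\frac{k+U^*}{i+2}.$$

In particular $k=\lfloor U(i+2)\rfloor$, as required in (b).

**(c)** *If $Z$ is Poisson(1) and a backward step from $Z$ returns $(Z',U)$, then $Z'$ is Poisson(1), and $U$ is uniform and independent of $Z'$.* Indeed,

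$$\mathbb P\{Z=k,\ Z'=i\}=\frac{e^{-1}}{k!}\,q(k,i)=\frac{e^{-1}}{i!}\cdot\frac1{i+2},\qquad 0\le k\le i+1.$$

So $Z'$ is Poisson(1). Given $Z'=i$, the variable $Z$ is uniform on $\{0,\dots,i+1\}$, and hence $Z+U^*$ is uniform on $(0,i+2)$.

**The algorithm.** We state it recursively.

> **Procedure $A(k)$**
>
> If $k=0$, return a fresh uniform $V$.
> Otherwise, take a backward step from $k$, with result $(i,U)$, and return $f(A(i),U,V)$, where $V$ is a fresh uniform.
>
> **Dickman sampler**
>
> Draw $Z_0$ from the Poisson(1) law and return $X_0=A(Z_0)$.

Let $T$ be the number of backward steps taken. Unrolling the recursion gives the two loops of Devroye and Fawzi. The first generates $Z_0,Z_{-1},\dots$ until $Z_{-T}=0$. The second starts from $X_{-T}=V_{-T}$ and computes $X_{-t+1}=f(X_{-t},U_{-t+1},V_{-t+1})$ for $t=T,\dots,1$.

*Remark.* The law (1) is equation (1) of their paper. To sample it by inversion for $k\ge1$, take the largest $i\ge k-1$ with $W\ge1-k!/(i+1)!$, where $W$ is uniform. In the version of their paper that we used, the pseudocode has $(i+2)!$ here. This is a misprint, since the set can then be empty.

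**Theorem 1** (Devroye and Fawzi, 2010). *The sampler halts almost surely, its output $X_0$ has the Dickman distribution, and*

$$\mathbb E\{T\}=1+\int_0^1\frac{e^t-1}{t}\,dt<2.32.$$

*Proof.* The analysis of running time below proves the formula for $\mathbb E\{T\}$ and shows that $A(k)$ halts almost surely for every $k$. Here we find the law of $X_0$. By (b) and induction on the depth of the recursion, $A(k)<k+1$.

Let $Z$ be Poisson(1). Take a backward step from $Z$, *even if $Z=0$*, and call the result $(Z',U)$. Using fresh randomness for the call to $A$ and for the uniform $V$, put

$$X'=A(Z'),\qquad X=f(X',U,V).$$

If $Z>0$, this is how $A(Z)$ is computed. If $Z=0$, then $X=V$ by (b), because $X'<Z'+1$, and this again agrees with $A(Z)$. So $X$ has the law of $X_0$.

By (c), $X'$ also has the law of $X_0$, and $U,V$ are uniforms with $X',U,V$ independent. Property (a) now gives $X_0\stackrel{\mathcal L}{=}W_1(1+X_0)$, where the $W_i$ are taken independent of $X_0$. Iterating,

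$$X_0\stackrel{\mathcal L}{=}W_1+W_1W_2+\cdots+W_1\cdots W_n+W_1\cdots W_nX_0 .$$

The right side tends to $Y$ almost surely, so $X_0\stackrel{\mathcal L}{=}Y$. □

**Analysis of running time.** Fix $Z_0=k$. Let $(S_n)$ be the walk with $S_0=k$ that moves from $j$ to $j+1$ with probability $1/(j+1)$, and to $j-1$ with probability $j/(j+1)$. Starting from $j\ge1$, its first downward move lands at $i\ge j-1$ exactly when it climbs straight to $i+1$ and then falls. This has probability

$$\frac{j!}{(i+1)!}\cdot\frac{i+1}{i+2}=q(j,i).$$

So the positions after successive downward moves form the chain $Z_{-1},Z_{-2},\dots$. Let $D_n$ count the downward moves among the first $n$ moves, and let $\tau$ be the hitting time of 0. We may then take $T=D_\tau$.

For $j\ge1$ and $k\ge0$, define

$$a_j=\int_0^1(1-t)^{j-1}e^t\,dt,\qquad h(k)=k+a_1+\cdots+a_k.$$

Then $0<a_j<e$, and integration by parts gives

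$$j\,a_j=1+a_{j+1}.\tag{2}$$

Consider $M_n=h(S_n)+D_n$. From a state $j\ge1$, a downward move lowers $M_n$ by $a_j$, and an upward move raises it by $1+a_{j+1}=j\,a_j$. The downward move is $j$ times as likely as the upward one. Hence $M_{n\wedge\tau}$ is a martingale, with increments bounded by $1+e$.

Since $S_n=k+n-2D_n\ge0$, we have $M_n\ge S_n+D_n\ge n/2$. Thus $\mathbb E\{n\wedge\tau\}\le 2h(k)$ for all $n$, and so $\mathbb E\{\tau\}<\infty$. In particular, $A(k)$ halts almost surely.

A martingale with bounded increments keeps its mean at a stopping time of finite mean (Williams, 1991, Theorem 10.10). As $M_0=h(k)$ and $M_\tau=T$, we obtain

$$\mathbb E\{T\mid Z_0=k\}=h(k)=k+\int_0^1\frac{1-(1-t)^k}{t}\,e^t\,dt.\tag{3}$$

For $Z_0$ Poisson(1), we have $\mathbb E\{Z_0\}=1$ and $\mathbb E\{(1-t)^{Z_0}\}=e^{-t}$. The integrand in (3) is nonnegative, so we may average under the integral sign:

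$$\mathbb E\{T\}=1+\int_0^1\frac{e^t-1}{t}\,dt=1+\sum_{n\ge1}\frac1{n\cdot n!}.$$

The terms with $n\ge5$ sum to at most $\frac1{600}\sum_{m\ge0}6^{-m}=\frac1{500}$. Hence $\mathbb E\{T\}\le2+\frac14+\frac1{18}+\frac1{96}+\frac1{500}<2.32$, which completes the proof of Theorem 1.

*Remark.* The function $h$ has a natural origin, which the proof does not rely on. The walk is the jump chain of the M/M/∞ queue with unit arrival and service rates, and $T$ is the number of departures until the queue is empty. These departures are the $k$ initial customers together with the later arrivals. The expected number of arrivals is the expected emptying time $a_1+\cdots+a_k$, and (2) is the first-step equation for the mean passage time from $j$ to $j-1$. Such passage times and their martingales are classical; see Guillemin and Simonian (1995), Robert (2003, Chapter 6) and Roijers et al. (2007).

**Comparison with other methods.** Devroye and Fawzi identify the law of the output by starting a chain at every time in the past, showing that these chains coalesce, and matching an almost sure limit with a weak limit. The proof above uses a single backward step. The recursive view of coupling from the past is taken from Huber (2017). His local correctness criterion asks for a target law for each recursive call. We avoid identifying the law of any $A(k)$ with $k\geq 1$, because a backward step preserves the Poisson mixture of these laws.

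For the running time, Devroye and Fawzi split each passage from $k$ to $k-1$ into excursions. For each $k$ they introduce a chain conditioned to stay at or above $k$, find its stationary law by induction, and apply the formula for mean recurrence times. This yields a series for the mean passage time, which equals our $1+a_k$ by Taylor's formula. They deduce $\mathbb E\{T\}\le e$, and state the exact value in a remark without carrying out the calculation. Passing to the walk replaces the excursions, the conditioned chains and the induction by identity (2), and gives the exact value directly.

Fill and Huber (2010) bound the running time of their own sampler with a potential function and optional stopping. Our martingale uses the same classical device, with a potential that is exact for the present chain.

*Remark.* Fill and Huber point out that a draw from (1) might cost considerably more than one of their up-or-down moves, of which they need about 6.08 on average. The walk performs these draws using up-or-down moves alone. A complete run takes $\tau=2T-Z_0$ moves, so the average is $2\,\mathbb E\{T\}-1<3.64$.
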